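\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mcs}{\mathcal S}
\newcommand{\mcu}{\mathcal U}
\newcommand{\mch}{\mathcal H}
\newcommand{\eps}{\varepsilon}

\begin{document}

\centerline{\Large\bf On density of subgraphs of powers of hypercubes}

\bigskip\bigskip\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\footnotesize {\bf Abstract.}
For a finite set family $\mcs$ of VC-dimension at most $d$, let $G_r(\mcs)=(V,E)$ be the graph joining two sets when they differ in at most $r$ elements. The graph $G_1(\mcs)$ has density $|E|/|V|\le d$ (Haussler, Littlestone, and Warmuth), while $G_2(\mcs)$, studied by Chepoi, Labourel, and Ratel, can be an arbitrarily large clique.

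We show that, for every $r$, cliques are the only obstruction to sparsity. If $G_r(\mcs)$ has clique number $\omega$ and $s=\lceil r/2\rceil$, then $|E|/|V|\le 30^{\min\{d,s\}}\binom{d+s}{s}(\omega-1)$. For all $d,r,\omega\ge2$ we construct families of density at least $\frac14\binom{d+s}{s}(\omega-1)$. In this range the largest density is therefore $\Theta(d^{\lceil r/2\rceil}\omega)$ for fixed $r$ and $\Theta(r^d\omega)$ for fixed $d$. If $\omega$ is replaced by the largest size of a subfamily of diameter at most $(1+\eps)r$, with $0<\eps\le\frac12$ and $d\ge2$, then the best coefficient valid for all $r$ is $(\Theta(1/\eps))^d$. We also bound the chromatic number of $G_r(\mcs)$ linearly in $\omega$.\par}

\section{Introduction}

A family $\mcs$ of subsets of an $m$-element set $X$ is a set of vertices of the hypercube $Q_m$. For an integer $r\ge1$, the \emph{$r$-inclusion graph} $G_r(\mcs)$ has vertex set $\mcs$, and distinct sets $S,T$ are adjacent when $|S\triangle T|\le r$. These graphs are the induced subgraphs of the powers $Q_m^r$. By a theorem of Haussler, Littlestone, and Warmuth \cite{HLW}, the density $|E|/|V|$ of $G_1(\mcs)$ is at most the VC-dimension $d$ of $\mcs$, however large $m$ is.

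For $r=2$ this fails, because the singletons have VC-dimension one and form a clique. Chepoi, Labourel, and Ratel \cite{CLR} obtained a density bound for $G_2(\mcs)$ by introducing a dimension that accounts for cliques. They also asked whether $G_2(\mcs)$ has density $O(d\omega)$, where $\omega$ is its clique number \cite[Question~2]{CLR}.

We ask what happens at larger distances. Can a family of small VC-dimension have many pairs at distance at most $r$ without containing a large subfamily of diameter at most $r$? How does the answer change as $r$ grows? To our knowledge these questions have not been considered. Our main result answers them with $d$, $r$, and $\omega$ all varying. Throughout, $d$ is a positive integer.

\begin{theorem}\label{thm:density}
Let $r\ge1$ and $s=\lceil r/2\rceil$. If $\mcs$ has VC-dimension at most $d$ and $G_r(\mcs)=(V,E)$ has clique number $\omega$, then
\[
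\frac{|E|}{|V|}\le 30^{\min\{d,s\}}\binom{d+s}{s}(\omega-1).
\]
For all $d,r,\omega\ge2$ there is such a family with $\frac{|E|}{|V|}\ge\frac14\binom{d+s}{s}(\omega-1)$.
\end{theorem}

The two bounds agree up to a constant factor when either $d$ or $r$ is bounded. The case $r=2$ contains a positive answer to the question of \cite{CLR}; we do not optimize the constants. The dependence on $r$ jumps between the first two dimensions. For $d=1$ the density is at most $\omega-1$ for every $r$ (Remark~\ref{rem:one}), while for $d=2$ it can be of order $r^2$ even without triangles.

The growth in $r$ disappears if the diameter of the cliques is slightly relaxed. This gives a local counterpart of Haussler's packing theorem.

\begin{theorem}\label{thm:slack}
Let $r\ge1$ and $0<\eps\le\frac12$. Suppose that $\mcs$ has VC-dimension at most $d$ and that every subfamily of diameter at most $(1+\eps)r$ has at most $\omega$ members. Then $G_r(\mcs)=(V,E)$ satisfies
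\[
\frac{|E|}{|V|}\le e(d+1)\Big(\frac{60}{\eps}\Big)^d(\omega-1).
\]
For all $d,\omega\ge2$ and $0<\eps\le\frac12$ there are an integer $r$ and such a family with $\frac{|E|}{|V|}\ge(400\eps)^{-d}(\omega-1)$.
\end{theorem}

For the chromatic number $\chi$, the relevant parameter is $\lfloor r/2\rfloor$.

\begin{theorem}\label{thm:chi}
Let $r\ge2$, $\rho=\lfloor r/2\rfloor$, and $B=\binom{d+\rho}{\rho}$. If $\mcs$ has VC-dimension at most $d$, then $G=G_r(\mcs)$ satisfies
\[
\chi(G)\le4\cdot30^{\min\{d,\rho\}}B\,\omega(G).
\]
For all $d,r\ge2$ there is such a family with $\chi(G)\ge\frac{B}{264\ln B}\,\omega(G)$.
\end{theorem}

\section{Related work}

\subsection{Orientations, traces, and packings}
For $Y\subseteq X$, write $\mcs|_Y=\{S\cap Y:S\in\mcs\}$ for the family of \emph{traces} on $Y$. The set $Y$ is \emph{shattered} if $\mcs|_Y=2^Y$, and the \emph{VC-dimension} is the largest size of a shattered set. It does not increase on passing to subfamilies or traces. We use three classical facts.

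\begin{theorem}\label{thm:known}
Let $\mathcal F$ be a family of subsets of an $n$-element set, of VC-dimension at most $d$.
\begin{itemize}
\item[(a)] {\rm\cite{HLW,Hau}} The graph $G_1(\mathcal F)$ has an orientation with all outdegrees at most $d$.
\item[(b)] {\rm\cite{Sauer}} $|\mathcal F|\le\sum_{i=0}^d\binom ni$.
\item[(c)] {\rm\cite{Hau}} If $\delta\in\{1,\dots,n\}$ and distinct members of $\mathcal F$ differ in at least $\delta$ elements, then $|\mathcal F|\le e(d+1)(2en/\delta)^d$.
\end{itemize}
\end{theorem}

In \cite{HLW}, the orientation in (a) is used to predict a set from its trace on a random sample. Haussler's proof of (c) also works with the 1-inclusion graphs of random projections, and Kupavskii and Zhivotovskiy \cite{KZ} derived (c) directly from the error bound of this predictor. We use the same predictor, but analyze it conditionally on the sample missing the symmetric difference of two close sets. Counting the configurations that a sample leaves intact is the method of Clarkson and Shor \cite{CS}.

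\subsection{Other results}
The closest earlier result is that of \cite{CLR}: the density of $G_2(\mcs)$ is at most $\binom c2$, where $c$ is the clique-VC-dimension defined there. Its proof uses shifting. As observed in \cite{CLR}, shifting can enlarge cliques, so it is not well suited to bounds involving $\omega$.

Rashtchian and Raynaud \cite{RR} bounded the density of $n$-vertex subgraphs of $Q_m^r$ in terms of $n$, $m$, and $r$, sharply up to a factor depending on $r$. Since $d\le\log_2n$, Theorem~\ref{thm:density} gives the bound $O_r(\omega\log^{\lceil r/2\rceil}n)$ for induced subgraphs, in which $m$ does not occur.

Ne\v set\v ril, Ossona de Mendez, Pilipczuk, and Zhu \cite{NOPZ} showed that degeneracy is linear in the clique number for induced subgraphs of a fixed power of a class of bounded expansion. This does not cover our setting. Our distances are measured in the whole cube. Moreover, the 1-inclusion graphs of VC-dimension two already include the 1-subdivisions of all complete graphs.

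Our lower bounds start from uniform families without large stars. These were studied by Frankl and Pach \cite{FP} in the language of disjointly representable sets. The connection with Tur\'an's hypergraph problem, used in Lemma~\ref{lem:turan}, is theirs.

\section{Preliminaries}

\subsection{Degeneracy and twisting}
All families are finite and nonempty, and $[n]=\{1,\dots,n\}$. The \emph{distance} between $S$ and $T$ is $|S\triangle T|$. A graph has \emph{degeneracy} at most $D$ if each of its induced subgraphs has a vertex of degree at most $D$; it is then $(D+1)$-colorable. As in \cite{CLR}, \emph{twisting} a family by a set $A$ means replacing each member $S$ by $S\triangle A$. This preserves distances and shattered sets. We will use the estimates
\begin{equation}\label{eq:binom}
\Big(\frac nk\Big)^k\le\binom nk\le\sum_{i=0}^k\binom ni\le\Big(\frac{en}{k}\Big)^k\qquad(1\le k\le n).
\end{equation}

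\begin{remark}\label{rem:one}
If $\mcs$ has VC-dimension at most one, then $G_r(\mcs)$ has degeneracy, and hence density, at most $\omega-1$. To see this, twist so that $\varnothing\in\mcs$, and let $S$ be a largest member. If $T,T'$ are neighbors of $S$, their traces on $S$ are comparable, since otherwise $\varnothing,T,T',S$ would shatter a pair. Say $S\cap T\subseteq S\cap T'$. As $|T'\setminus S|\le|S\setminus T'|$, we get
\[
|T\triangle T'|\le|S\setminus T|-|S\setminus T'|+|T\setminus S|+|T'\setminus S|\le|S\triangle T|\le r.
\]
Thus $S$ and its neighbors form a clique. The same argument applies to every subfamily.
\end{remark}

\subsection{Hamming graphs}
For $q\ge2$ and $N\ge1$, the \emph{Hamming graph} $K_q^N$ has the words of $[q]^N$ as vertices, two words being adjacent when they differ in exactly one position. A \emph{line} consists of the $q$ words that agree with a given word outside one position, called its \emph{direction}. There are $q^{N-1}$ lines in each direction, and every clique lies in a line. So $K_q^N$ is $N(q-1)$-regular and has clique number $q$.

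\section{Error sets}

In this section and the next, $\mcs\subseteq2^X$ has VC-dimension at most $d$. A set $R\subseteq X$ splits $\mcs$ into classes according to the trace on $R$. We will twist each class separately so that, for a random $R$, its members become small on average.

For every $Y\subseteq X$, fix an orientation of $G_1(\mcs|_Y)$ as in Theorem~\ref{thm:known}(a). For $S\in\mcs$ and $R\subseteq X$, the \emph{error set} $A_R(S)$ consists of the elements $x\in X\setminus R$ with the following property: for $Y=R\cup\{x\}$, the graph $G_1(\mcs|_Y)$ has an edge directed from $S\cap Y$ to $(S\cap Y)\triangle\{x\}$. These are the elements on which the predictor of \cite{HLW} errs after seeing $S\cap R$.

\begin{example}
Let $\mcs=\{\varnothing,[1],\dots,[m]\}$ and direct every edge towards the smaller trace. Then $A_R([i])$ consists of the elements of $[i]$ that exceed all elements of $R\cap[i]$.
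\end{example}

\begin{lemma}\label{lem:twist}
If $S,T\in\mcs$ and $S\cap R=T\cap R$, then $A_R(S)\triangle A_R(T)=S\triangle T$.
\end{lemma}

\begin{proof}
Neither side meets $R$. Let $x\notin R$ and $Y=R\cup\{x\}$. If $x\notin S\triangle T$, then $S\cap Y=T\cap Y$, so $x$ lies in both error sets or in neither. If $x\in S\triangle T$, then $S\cap Y$ and $T\cap Y$ differ only in $x$. The edge between them leaves exactly one of its ends, so $x$ lies in exactly one error set.
\end{proof}

A \emph{$p$-random} subset contains each element independently with probability $p$. The next lemma is the leave-one-out argument of \cite{HLW}, carried out on $X\setminus Z$. Its bound does not depend on the probability of the conditioning event.

\begin{lemma}\label{lem:error}
Let $0<p<1$ and let $R$ be a $p$-random subset of $X$. For all $S\in\mcs$ and $Z\subseteq X$,
\[
\mathbb E\big[\,|A_R(S)\setminus Z|\ \big|\ R\cap Z=\varnothing\,\big]\le\frac{1-p}{p}\,d.
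\]
\end{lemma}

\begin{proof}
Conditionally, $R$ is a $p$-random subset of $X'=X\setminus Z$, with distribution $\mu(R)=p^{|R|}(1-p)^{|X'\setminus R|}$. For $x\in X'\setminus R$ we have $\mu(R)=\frac{1-p}{p}\mu(R\cup\{x\})$. Substituting $Y=R\cup\{x\}$ gives
\[
\sum_{R\subseteq X'}\mu(R)\,|A_R(S)\cap X'|=\frac{1-p}{p}\sum_{Y\subseteq X'}\mu(Y)\,\big|\{x\in Y:x\in A_{Y\setminus\{x\}}(S)\}\big|.
\]
The last cardinality is the outdegree of $S\cap Y$ in $G_1(\mcs|_Y)$, which is at most $d$.
\end{proof}

\section{Proofs of the upper bounds}

Fix $r\ge1$ and put $s=\lceil r/2\rceil$, $\rho=\lfloor r/2\rfloor$, and $G_r(\mcs)=(V,E)$. For $S\in\mcs$ and $A\subseteq X$, define the \emph{partial neighborhood}
\[
\Gamma(S,A)=\{T\in\mcs:\ ST\in E\ \text{ and }\ |(S\triangle T)\setminus A|\le\rho\}.
\]
We first show that a bound on partial neighborhoods, polynomial in $|A|$, implies a density bound. We then obtain such bounds by splitting $\Gamma(S,A)$ into parts of small diameter.

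\subsection{From partial neighborhoods to density}

\begin{proposition}\label{prop:transfer}
Let $\gamma\ge0$ and $k\ge1$. Suppose that $|\Gamma(S,A)|\le\gamma\max\{|A|,r\}^k$ for all $S\in\mcs$ and $A\subseteq X$. Then
\[
\frac{|E|}{|V|}\le\gamma\,\Big(er\Big(1+\frac dk\Big)\Big)^k.
\]
\end{proposition}

\begin{proof}
First fix $R\subseteq X$. Call an edge $ST$ \emph{intact} if $Z=S\triangle T$ is disjoint from $R$. For an intact edge, Lemma~\ref{lem:twist} has two consequences. The sets $A_R(S)\setminus Z$ and $A_R(T)\setminus Z$ coincide; denote their size by $j_R(ST)$. Also, the sets $Z\setminus A_R(S)$ and $Z\setminus A_R(T)$ partition $Z$, so one of them has at most $\rho$ elements. Charge the edge to an end for which this holds.

If $ST$ is charged to $S$, then $T\in\Gamma(S,A_R(S))$ and $\max\{|A_R(S)|,r\}\le r+j_R(ST)$. By the hypothesis, the numbers $(r+j_R(ST))^{-k}$ sum to at most $\gamma$ over the edges charged to any one vertex. Hence
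\begin{equation}\label{eq:charge}
\sum_{ST\text{ intact}}\big(r+j_R(ST)\big)^{-k}\le\gamma|V|.
\end{equation}

Now let $R$ be $p$-random with $p=k/(k+r)$. A given edge is intact with probability at least $(1-p)^r=(1+k/r)^{-r}\ge e^{-k}$. Conditionally on this event, $j_R(ST)$ has expectation at most $dr/k$, by Lemma~\ref{lem:error}. The function $j\mapsto(r+j)^{-k}$ is convex and decreasing. By Jensen's inequality, each edge therefore contributes at least $e^{-k}(r+dr/k)^{-k}$ to the expectation of the left side of \eqref{eq:charge}. Summing over $E$ proves the proposition.
\end{proof}

\subsection{Splitting partial neighborhoods}

\begin{lemma}\label{lem:split}
Let $S\in\mcs$, $A\subseteq X$, and $n=\max\{|A|,r\}$.
\begin{itemize}
\item[(i)] For $k=\min\{d,s\}$, the family $\Gamma(S,A)$ splits into at most $(en/k)^k$ parts of diameter at most $r$.
\item[(ii)] For $0<\eps\le\frac12$, it splits into at most $e(d+1)\big(\frac{4en}{\eps r}\big)^d$ parts of diameter at most $(1+\eps)r$.
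\end{itemize}
\end{lemma}

\begin{proof}
After twisting we may assume that $S=\varnothing$. Every $T\in\Gamma(S,A)$ then satisfies $|T|\le r$ and $|T\setminus A|\le\rho$. In particular, two such sets differ in at most $2\rho\le r$ elements outside $A$.

(i) If $k=d$, group the sets by their trace on $A$. Each group has diameter at most $r$, and Theorem~\ref{thm:known}(b) bounds the number of groups by $\sum_{i\le d}\binom ni$.

If $k=s$, choose for each $T$ a subset $U_T\subseteq T\cap A$ of size $\min\{s,|T\cap A|\}$. Then $|T\setminus U_T|$ equals $|T|-s$ or $|T\setminus A|$, so it is at most $\rho$. Group the sets by $U_T$. Each group has diameter at most $2\rho$, and there are at most $\sum_{i\le s}\binom ni$ groups. In both cases \eqref{eq:binom} applies, since $k\le r\le n$.

(ii) Put $\delta=\lfloor\eps r/2\rfloor+1$, so that $\eps r/2<\delta\le n$. Take a maximal subfamily of $\mcs|_A$ with pairwise distances at least $\delta$. Regard $A$ as part of an $n$-element set. By Theorem~\ref{thm:known}(c), this subfamily has at most $e(d+1)(4en/(\eps r))^d$ members. By maximality, each trace $T\cap A$ is within distance $\delta-1\le\eps r/2$ of one of them, and we group the sets $T$ accordingly. Two sets in one group differ in at most $\eps r$ elements of $A$ and at most $r$ other elements.
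\end{proof}

\subsection{The upper bounds in Theorems \ref{thm:density}--\ref{thm:chi}}
Adding $S$ to a part from Lemma~\ref{lem:split} preserves the bound on its diameter. So each part has at most $\omega-1$ members, in case (i) under the hypotheses of Theorem~\ref{thm:density}, and in case (ii) under those of Theorem~\ref{thm:slack}.

For Theorem~\ref{thm:density}, apply Proposition~\ref{prop:transfer} with $k=\min\{d,s\}$ and $\gamma=(\omega-1)(e/k)^k$. Since $r\le2s$ and $ds/k=\max\{d,s\}$, we have $r(1+d/k)\le4(d+s)$. Using $4e^2<30$ and \eqref{eq:binom}, we obtain
\[
\frac{|E|}{|V|}\le(\omega-1)\Big(\frac{4e^2(d+s)}{k}\Big)^k\le30^k\binom{d+s}{k}(\omega-1)=30^k\binom{d+s}{s}(\omega-1).
\]

For Theorem~\ref{thm:slack}, take $k=d$ and $\gamma=(\omega-1)e(d+1)(4e/(\eps r))^d$. The resulting bound is $(\omega-1)e(d+1)(8e^2/\eps)^d$, and $8e^2<60$.

For Theorem~\ref{thm:chi}, separate the sets of even size from those of odd size. Within each class all distances are even, so $G_r$ coincides with $G_{2\rho}$. Put $C=30^{\min\{d,\rho\}}B$. The upper bound of Theorem~\ref{thm:density}, applied to all subfamilies of a class, shows that its graph has degeneracy at most $2C(\omega(G)-1)$. Each class can therefore be colored with $2C\omega(G)$ colors. \qed

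\section{Proofs of the lower bounds}

All three lower bounds come from one construction. It realizes Hamming graphs with many directions as $r$-inclusion graphs of families of small VC-dimension.

\subsection{Hamming families}
Let $s\ge1$ and let $\mcu$ be a family of $N\ge1$ subsets of a finite set $I$, each of size $s$. Call $Y\subseteq I$ a \emph{star} of $\mcu$ if for every $y\in Y$ some $U\in\mcu$ satisfies $U\cap Y=\{y\}$. Subsets of stars are stars.

Index the positions of $K_q^N$ by the members of $\mcu$. For a word $u\in[q]^{\mcu}$ and $i\in I$, let $u|_i$ be the restriction of $u$ to the positions $U$ that contain $i$; it may be the empty word. Define
\[
S_u=\{(i,u|_i):i\in I\},\qquad\mch_q(\mcu)=\{S_u:u\in[q]^{\mcu}\}.
\]
When $\mcu$ consists of all singletons, this is the usual embedding of a Hamming graph in a Johnson graph. For words $u,v$, let $D(u,v)$ be the union of all $U\in\mcu$ with $u_U\ne v_U$. Then
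\begin{equation}\label{eq:dist}
(i,u|_i)\in S_v\iff i\notin D(u,v),\qquad\text{and so}\qquad|S_u\triangle S_v|=2|D(u,v)|.
\end{equation}

\begin{lemma}\label{lem:hamming}
\begin{itemize}
\item[(i)] For $r\in\{2s,2s+1\}$, the map $u\mapsto S_u$ is an isomorphism from $K_q^N$ to $G_r(\mch_q(\mcu))$.
\item[(ii)] If $\mcu$ has no star of size $d+1$, then the family of all intersections $S_v\cap S_{v'}$, which contains $\mch_q(\mcu)$, has VC-dimension at most $d$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $D(u,v)$ has size $s$ if $u$ and $v$ differ in one position, and size at least $s+1$ if they differ in more. With \eqref{eq:dist}, this proves (i).

A set shattered by the intersections is contained in some $S_u$, so it has the form $\{(i,u|_i):i\in Y\}$. For each $y\in Y$, some $S_v\cap S_{v'}$ contains all its elements except $(y,u|_y)$. By \eqref{eq:dist}, the set $D(u,v)\cup D(u,v')$ meets $Y$ exactly in $\{y\}$. This set is a union of members of $\mcu$, and one of them must also meet $Y$ exactly in $\{y\}$. Hence $Y$ is a star and $|Y|\le d$.
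\end{proof}

\begin{lemma}\label{lem:turan}
For $d\ge2$ and $s\ge1$, there is a family $\mcu$ of at least $\frac12\binom{d+s}{s}$ subsets of $[d+s]$, each of size $s$, with no star of size $d+1$.
\end{lemma}

\begin{proof}
Color $[d+s]$ with two colors. Call a $d$-element set \emph{mixed} if its two smallest elements have different colors. By averaging, there is a coloring in which at least half of the $d$-element sets are mixed. Let $\mcu$ consist of their complements.

Suppose that $Y$ is a star of size $d+1$. If $U\cap Y=\{y\}$, then the complement of $U$ is $Y\setminus\{y\}$. So all $d$-element subsets of $Y$ are mixed. But two of the three smallest elements of $Y$ have the same color, and deleting the remaining one of the three leaves a set that is not mixed.
\end{proof}

\subsection{The lower bound in Theorem \ref{thm:density}}
Let $d,r,\omega\ge2$ and $s=\lceil r/2\rceil$. Take $\mcu$ from Lemma~\ref{lem:turan}, and note that $N=|\mcu|\ge2$. It suffices to reach density $N(\omega-1)/2$.

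\medskip\noindent{\bf Case 1.} $r=2s$.
By Lemma~\ref{lem:hamming}, the family $\mch_\omega(\mcu)$ has VC-dimension at most $d$, and its $r$-inclusion graph is $K_\omega^N$. This graph has clique number $\omega$ and density $N(\omega-1)/2$.

\medskip\noindent{\bf Case 2.} $r=2s-1$ with $s\ge2$.
Put $q=N(\omega-1)$. For a line $L$ in direction $U$ and a word $u\in L$, let $C_L=\{(i,u|_i):i\notin U\}$. This set equals $S_u\cap S_{u'}$ for any distinct $u,u'\in L$, and it has $s$ fewer elements than $S_u$. By \eqref{eq:dist}, we have $C_L\subseteq S_v$ if and only if $D(u,v)\subseteq U$, that is, if and only if $v\in L$. In particular, distinct lines give distinct sets $C_L$.

For each line $L$ and each $j\in[\omega-1]$, form $T_{L,j}$ by adding to $C_L$ a set of $s-1$ new elements used nowhere else. Let $\mcs$ consist of all sets $S_u$ and $T_{L,j}$. A new element lies in only one member of $\mcs$, so it belongs to no shattered set of size at least two. Lemma~\ref{lem:hamming}(ii) thus shows that $\mcs$ has VC-dimension at most $d$.

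Distinct members of $\mcs$ satisfy
\begin{gather*}
|S_u\triangle S_v|\ge2s,\qquad|S_v\triangle T_{L,j}|=|S_v\triangle C_L|+s-1,\\
|T_{L,j}\triangle T_{L',j'}|=|C_L\triangle C_{L'}|+2s-2.
\end{gather*}
So the sets $S_u$ are pairwise nonadjacent, and $S_v$ is adjacent to $T_{L,j}$ exactly when $v\in L$. Since all sets $C_L$ have the same size, $T_{L,j}$ is adjacent to $T_{L',j'}$ exactly when $L=L'$. The clique number is therefore $\omega$. There are $q^N+(\omega-1)Nq^{N-1}=2q^N$ vertices and at least $N(\omega-1)q^N$ edges, as required. \qed

\subsection{The lower bound in Theorem \ref{thm:slack}}
Here we need a family $\mcu$ whose members are far apart. Put $h=\lfloor1/(2\eps)\rfloor$, $t=\min\{h,d\}$, and $b=\lfloor h/t\rfloor$. Then $\frac1{8\eps}\le bt\le\frac1{2\eps}$, and either $b=1$ or $t=d$. Let $I=[d]\times[b]\times[2t]$. For $\alpha\in[b]^d$ and $\lambda\in\{t,\dots,2t-1\}^d$, set
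\[
F(\alpha,\lambda)=\{(c,\alpha_c,j):c\in[d],\ 1\le j\le\lambda_c\}.
\]
These $(bt)^d$ sets have at most $d^2$ different sizes. Keep those of the most frequent size.

Suppose that two kept sets $F=F(\alpha,\lambda)$ and $F'=F(\alpha',\lambda')$ satisfy $|F\setminus F'|<d$. Then $\alpha=\alpha'$, because $\alpha_c\ne\alpha'_c$ would imply $b>1$ and $|F\setminus F'|\ge t=d$. It follows that $\|\lambda-\lambda'\|_1=2|F\setminus F'|<2d$. For a given $F$, this leaves at most $2^d\binom{3d}{d}\le16^d$ choices of $F'$, including $F$ itself. We can thus select greedily
\[
N\ge\frac{(bt)^d}{d^2\,16^d}\ge\frac{1}{d^2(128\eps)^d}
\]
kept sets with $|F\setminus F'|\ge d$ for any two of them. Let $\mcu$ consist of their complements in $I$. The common size $s$ of these complements satisfies $1\le s<|I|\le d/\eps$. Hence
\begin{equation}\label{eq:far}
|U\cup U'|\ge s+d>(1+\eps)s\qquad\text{for distinct }U,U'\in\mcu.
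\end{equation}

Suppose that $\mcu$ has a star $Y$ of size $d+1\ge3$. Two elements $y,y'\in Y$ have the same first coordinate. Some member of $\mcu$ meets $Y$ only in a third element, so some set $F$ contains both $y$ and $y'$. They therefore have the same second coordinate too. Say $y$ has the smaller third coordinate. Then every member of $\mcu$ containing $y$ contains $y'$, contrary to the definition of a star.

Take $\mcs=\mch_\omega(\mcu)$ and $r=2s$. By Lemma~\ref{lem:hamming}, the VC-dimension is at most $d$ and $G_r(\mcs)\cong K_\omega^N$. By \eqref{eq:dist} and \eqref{eq:far}, nonadjacent sets are at distance greater than $(1+\eps)r$. So a subfamily of diameter at most $(1+\eps)r$ has at most $\omega$ members. Finally, $2d^2\le3^d$ shows that the density $N(\omega-1)/2$ is at least $(384\eps)^{-d}(\omega-1)$. \qed

\subsection{The lower bound in Theorem \ref{thm:chi}}
We pass to a random induced subgraph of the Hamming graph. Its independent sets are counted by the method of Kleitman and Winston \cite{KW}; Alon and R\"odl \cite{AR} used such counts in a similar way.

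\begin{lemma}\label{lem:random}
For $N\ge2$ and sufficiently large $q$, the graph $K_q^N$ has an induced subgraph $H$ with $\omega(H)\le3N$ and $\chi(H)\ge N^2/(44\ln N)$.
\end{lemma}

\begin{proof}
Put $n=q^N$, $M=q^{N-1}$, $\beta=N^{-5}$, and $\ell=\lceil10M(\ln N)/N\rceil$. Assume that $q\ge2N^5$, so that $\beta n\ge2M$. If a vertex set $W$ has size greater than $\beta n$, the Cauchy--Schwarz inequality over the $M$ lines of each direction shows that $W$ induces average degree at least $N(|W|/M-1)\ge N|W|/(2M)$.

Fix an order of the vertices. Given an independent set $J$, start with $W=[q]^N$ and $P=\varnothing$. While $|W|>\beta n$, take the first vertex $v$ of maximum degree in the graph induced by $W$. If $v\notin J$, delete it from $W$. If $v\in J$, move it to $P$ and delete its neighbors from $W$. Each step of the second kind multiplies $|W|$ by at most $e^{-N/(2M)}$, so at the end $|P|\le\ell$. The final set $P$ determines the whole run, hence the final $W$, and $P\subseteq J\subseteq P\cup W$. The number of independent sets of size $2\ell$ is thus at most
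\[
\sum_{j=0}^{\ell}\frac{n^j}{j!}\cdot\frac{(\beta n)^{2\ell-j}}{(2\ell-j)!}\le\beta^\ell\frac{(2n)^{2\ell}}{(2\ell)!}\le\beta^\ell\Big(\frac{en}{\ell}\Big)^{2\ell}.
\]

Select each vertex independently with probability $N/q$. Since $\ell\ge eM/N$, the probability of selecting an independent set of size $2\ell$ is at most $\beta^\ell(eNM/\ell)^{2\ell}\le N^{-\ell}$.

Call a selected vertex \emph{good} if each of its $N$ lines contains fewer than $3N$ other selected vertices. On one line, that number has mean and variance at most $N$, so by Chebyshev's inequality it reaches $3N$ with probability at most $1/(4N)$. The expected number of good vertices is therefore at least $\frac34NM$. Outcomes containing an independent set of size $2\ell$ contribute at most $nN^{-\ell}$ to this expectation, and this tends to zero as $q\to\infty$.

For large $q$, some outcome thus has at least $NM/2$ good vertices and no independent set of size $2\ell$. Let $H$ be induced by its good vertices. Then $\omega(H)\le3N$ and, for large $q$, $\chi(H)\ge NM/(4\ell)\ge N^2/(44\ln N)$.
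\end{proof}

Apply Lemma~\ref{lem:turan} with $\rho$ in place of $s$. Since $B\ge3$, the resulting family has size $N$ with $\max\{2,B/2\}\le N\le B$. By Lemma~\ref{lem:hamming}, the graph $H$ of Lemma~\ref{lem:random} is the $r$-inclusion graph of a subfamily of $\mch_q(\mcu)$, of VC-dimension at most $d$. It satisfies $\chi(H)/\omega(H)\ge N/(132\ln N)\ge B/(264\ln B)$. \qed

\section{Final discussion}

When $d$ and $r$ both grow, the bounds of Theorem~\ref{thm:density} differ by a factor exponential in the smaller of them. For one natural class we can give an exact answer. Call a family \emph{median} if it is closed under the majority operation $(T\cap T')\cup(T\cap T'')\cup(T'\cap T'')$. The vertex set of a median graph, isometrically embedded in a hypercube, is such a family \cite{BC}.

\begin{proposition}\label{prop:median}
Let $\mcs$ be contained in a median family $\mathcal M$ of VC-dimension at most $d$, and let $G_{2s}(\mcs)$ have clique number $\omega$. Then its degeneracy is at most $\binom{d+s-1}{s}(\omega-1)$. This value is attained for all $d,s\ge1$ and $\omega\ge2$.
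\end{proposition}

\begin{proof}
The hypothesis passes to subfamilies, so it suffices to find one vertex of small degree. Twisting commutes with majority, so we may assume that $\varnothing\in\mathcal M$. Let $S$ be a largest member of $\mcs$. The family $\mathcal D=\{S\setminus T:T\in\mathcal M\}$ contains $\varnothing$ and $S$ and has VC-dimension at most $d$. Taking majorities with $\varnothing$ and with $S$ shows that it is closed under union and intersection.

For $x,y\in S$, write $x\preceq y$ if every member of $\mathcal D$ containing $y$ contains $x$. If $Y$ is an antichain and $y\in Y$, the smallest member of $\mathcal D$ containing $y$ meets $Y$ only in $y$. Taking unions shows that $Y$ is shattered. By Dilworth's theorem, $S$ splits into at most $d$ chains, each of which we order linearly, compatibly with $\preceq$. Call a union of initial segments of these chains an \emph{ideal}. All members of $\mathcal D$ are ideals.

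Put $s'=\min\{s,|S|\}$. For a neighbor $T$ of $S$, let $a=|S\setminus T|$ and $b=|T\setminus S|$, so that $b\le a$ and $a+b\le2s$. Choose an ideal $U$ of size $s'$ that contains or is contained in $S\setminus T$. The distance from $T$ to $S\setminus U$ is $|a-s'|+b$. If $a\le s'$, this is at most $s'$. Otherwise $s'=s$, and it equals $a+b-s\le s$. Hence the neighbors assigned the same $U$ form a clique together with $S$. There are at most $\binom{d+s-1}{s}$ ideals of size $s'$, which proves the bound.

For equality, view $I=[d]\times[s]$ as $d$ chains, and let $\mcu$ consist of all its $N=\binom{d+s-1}{s}$ ideals of size $s$. By Lemma~\ref{lem:hamming}(i), the graph $G_{2s}(\mch_\omega(\mcu))$ is $N(\omega-1)$-regular and has clique number $\omega$. The word $u|_{(c,j)}$ determines $u|_{(c,j+1)}$. So for each $c$ the elements $((c,j),u|_{(c,j)})$ form a forest with roots at level $j=s$, and every $S_u$ meets this forest in a path starting at a root. Let $\mathcal M$ consist of all unions of one such path, of any length and possibly empty, from each of the $d$ forests. This family is median and contains $\mch_\omega(\mcu)$. It shatters no two elements of the same forest, so its VC-dimension is at most $d$.
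\end{proof}

For fixed $d\ge2$ and even $r$, the extremal growth is thus $r^{d-1}$ inside median families and $r^d$ in general. We leave open the two gaps that remain in Theorems~\ref{thm:density} and~\ref{thm:chi}.

\begin{question}
Can the factor $30^{\min\{d,s\}}$ in Theorem~\ref{thm:density} be replaced by an absolute constant?
\end{question}

\begin{question}
For families of VC-dimension at most two, Theorem~\ref{thm:chi} places the supremum of $\chi(G_r(\mcs))/\omega(G_r(\mcs))$ between $\Omega(r^2/\log r)$ and $O(r^2)$. What is its order?
\end{question}

\end{document}
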